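\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof that Policy Iteration Converges\\
for Regularized Time-Inconsistent Drift Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Yu and Zhang proved that policy iteration converges exponentially to an equilibrium of an entropy-regularized time-inconsistent control problem, and that the limit is the unique classical solution, with bounded derivatives, of the exploratory equilibrium HJB equation. In their setting the horizon is finite, the data are bounded and smooth, and the diffusion is uncontrolled and non-degenerate. We give a short proof of the whole theorem. The algorithm is viewed as the iteration of one map on the vector field that determines the Gibbs policy, and an elementary gradient estimate shows that this map contracts a weighted supremum norm. Higher derivatives are then controlled by the linear Schauder estimate and interpolation. The proof needs no Bismut--Elworthy--Li formula, no partition of the horizon, and no derivatives in the initial time or state. It also shows that the convergence is faster than every exponential, and that Lipschitz continuity is enough for the drift, diffusion, running reward and discount function.
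\end{abstract}

\section{Introduction}\label{sec:intro}

The policy iteration algorithm (PIA) of Bellman \cite{Bellman} and Howard \cite{Howard} alternates between computing the value of a policy and choosing a best response to that value. For controlled diffusions, Kerimkulov et al.\ \cite{KSS} obtained an exponential rate of convergence from backward stochastic differential equations. Under entropy regularization the best response is a Gibbs density. Convergence in that setting was proved by Huang et al.\ \cite{HWZ}. Rates were found by Tran et al.\ \cite{TWZ}, who used Schauder estimates, and by Ma et al.\ \cite{MWZ}, who used the Bismut--Elworthy--Li formula.

When the objective is time-inconsistent, optimality is replaced by equilibrium among the successive selves of the agent; see \cite{BKM,Yong}. The values produced by the PIA then need not increase \cite{DDJ}, and the existence of a limit is part of the problem. Huang, Yu and Zhang \cite[Theorem 4.1]{HYZ} solved this problem for drift control on a finite horizon, with bounded smooth data and non-degenerate noise. Their objective allows non-exponential discounting, dependence on the initial time and state, and a nonlinear function of an expectation. They showed that the policies, the values, and the first time derivative and first two spatial derivatives of the values converge at the rate $(3/4)^n$. The limit yields an equilibrium and uniquely solves a non-local system, the \emph{exploratory equilibrium Hamilton--Jacobi--Bellman (EEHJB) equation}.

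The proof in \cite{HYZ} treats the derivatives of the iterates one after another. Derivatives in the initial time and state are constructed from auxiliary equations by compactness. The gradient, a mixed derivative and the Hessian are represented by Bismut--Elworthy--Li formulas. Each of them is estimated twice, for a uniform bound and for its increments, by backward induction over a partition of the horizon.

In this paper we prove the same theorem by estimating the increments of one quantity only, the vector field $Z^n$ that determines the $(n+1)$-th policy. The PIA takes the form $Z^{n+1}=\Psi Z^n$, and the proof rests on three inequalities:
\begin{equation}\label{eq:three}
\|\Psi Z\|_\kappa\le C+\frac{C}{\sqrt\kappa}\|Z\|_\kappa,\qquad
\|\Psi Z-\Psi\bar Z\|_\kappa\le\frac{C_M}{\sqrt\kappa}\|Z-\bar Z\|_\kappa,\qquad
\|\Psi Z\|^{(1)}\le C_M\big(1+\|Z\|^{(1)}\big)^{\alpha}.
\end{equation}
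Here $\|\cdot\|_\kappa$ is the supremum norm with weight $e^{-\kappa(T-t)}$ for large $\kappa$, $\|\cdot\|^{(1)}$ is a Lipschitz norm, $M$ bounds $|Z|$ and $|\bar Z|$, and $\alpha<1$. The first and third inequalities give an invariant set, and the second makes $\Psi$ a contraction on it. Interpolation carries the convergence over to the derivatives of the values. This costs a fixed power of the rate, which is harmless because the contraction factor can be made arbitrarily small.

The only result on parabolic equations that we quote is the linear Schauder theorem, which \cite{HYZ} uses as well. No result of \cite{HYZ} is used. The argument also gives more than the original statement. It needs less smoothness (Assumption~\ref{ass}), the policies converge at the rate $C^nn^{-n/2}$, and the values converge super-exponentially in $C^{2+\alpha}$; see Theorem~\ref{thm}.

The ingredients have precedents. Yong \cite{Yong} solved an equilibrium HJB equation with uncontrolled diffusion by a contraction on the diagonal values, using estimates of the fundamental solution. Exponential weights go back to Bielecki \cite{Bielecki} and were applied to the PIA in \cite{KSS}. Uniform Schauder bounds along a time-consistent PIA appear in \cite{TWZ}. Closest to our contraction estimate is the work of Wu \cite{Wu} on the sensitivity of EEHJB equilibria. He treats them as fixed points of a best-response map and iterates a weakly singular Volterra inequality, with factorially small remainder, to obtain stability and uniqueness \cite[Theorem 3.8]{Wu}. L\"u et al.\ \cite{LMW} allow a controlled diffusion when the inconsistency comes from the initial time alone. They prove a factorial bound for a different iteration, compare initial times by subtracting equations, and bound the gain from a short deviation uniformly, as we also do. Zhang \cite[Lemma 4.1]{Zhang} starts from the theorem of \cite{HYZ} and shows that the limit has the Lipschitz regularity that we propagate along the iterates. What we add is the observation that \eqref{eq:three} and interpolation give the entire theorem of \cite{HYZ}.

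Section~\ref{sec:form} recalls the problem and the algorithm. Section~\ref{sec:reg} proves the estimates behind \eqref{eq:three}, and Section~\ref{sec:conv} deduces the theorem.

\subsection{Notation}

Fix $T>0$, and set $Q_\tau:=[\tau,T]\times\R^d$ and $Q:=Q_0$. For a scalar- or vector-valued function $\varphi$ on $Q_\tau$, let $\|\varphi\|^{(0)}$ be its supremum norm. For $\kappa>0$ and $0<\gamma\le1$, put
\[
\|\varphi\|_\kappa:=\sup_{(t,x)}e^{-\kappa(T-t)}|\varphi(t,x)|,\qquad
\|\varphi\|^{(\gamma)}:=\|\varphi\|^{(0)}+\sup_{(t,x)\ne(t',x')}\frac{|\varphi(t,x)-\varphi(t',x')|}{(|t-t'|^{1/2}+|x-x'|)^{\gamma}}.
\]
Thus $\|\cdot\|^{(1)}$ is the Lipschitz norm for the parabolic distance, and $\|\varphi\|_\kappa\le\|\varphi\|^{(0)}\le e^{\kappa T}\|\varphi\|_\kappa$. We write $\varphi\in C^2(Q_\tau)$ if $\varphi,\varphi_t,\varphi_x,\varphi_{xx}$ are continuous and bounded, and $\|\varphi\|^{(2)}$ is the sum of their supremum norms. For $0<\alpha<1$, the space $C^{2+\alpha}(Q_\tau)$ is defined by the norm
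\[
\|\varphi\|^{(2+\alpha)}:=\|\varphi\|^{(2)}+\|\varphi_t\|^{(\alpha)}+\|\varphi_{xx}\|^{(\alpha)}+\sup_{x,\ t\ne t'}\frac{|\varphi_x(t,x)-\varphi_x(t',x)|}{|t-t'|^{(1+\alpha)/2}}.
\]
The same symbols are used for functions of $x$ alone. These H\"older norms are equivalent to those in \cite{HYZ,LSU}. With $C$ depending only on $T$, $\alpha$ and the dimensions,
\begin{equation}\label{eq:elem}
\|\varphi\|^{(1)}+\|\varphi_x\|^{(1)}\le C\|\varphi\|^{(2+\alpha)},\qquad
\|\varphi\|^{(\alpha)}\le3\big(\|\varphi\|^{(0)}\big)^{1-\alpha}\big(\|\varphi\|^{(1)}\big)^{\alpha}.
\end{equation}
The first inequality is read off the definitions. For the second, write the size $D$ of an increment of $\varphi$ as $D^{1-\alpha}D^\alpha$ and bound the two factors separately.

Let $\mathcal D:=\{(\tau,t,y,x):0\le\tau\le t\le T,\ y,x\in\R^d\}$, and abbreviate the reference variables by $\theta=(\tau,y)\in Q$. A function $\psi$ on $\mathcal D$ has slices $\psi^\theta:=\psi(\tau,\cdot,y,\cdot)$ on $Q_\tau$, and we set $[\psi]^{(\gamma)}:=\sup_\theta\|\psi^\theta\|^{(\gamma)}$. The subscripts $t$ and $x$ always refer to the second and fourth arguments. As in \cite{HYZ}, $\Theta^{(2)}$ is the space of all $\psi$ such that $\psi,\psi_t,\psi_x,\psi_{xx}$ are bounded and jointly continuous on $\mathcal D$, with norm $[\cdot]^{(2)}$. On the degenerate slices $\tau=T$, the time derivative of a solution means the value prescribed by its equation; the linear estimates below are trivial there.

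\section{Problem Formulation}\label{sec:form}

The model is that of \cite{HYZ}. Let $W$ be a $d$-dimensional Brownian motion, and let the action set $\A\subseteq\R^\ell$ have volume $0<|\A|<\infty$. For a probability density $\rho$ on $\A$, write $\mathcal H(\rho):=-\int_\A\rho\ln\rho\,da$ and $\tilde\phi(\cdot,\rho):=\int_\A\phi(\cdot,a)\rho(a)\,da$. A policy $\pi$ assigns a density $\pi(t,x)$ to each $(t,x)\in Q$, and the state follows
\begin{equation}\label{eq:sde}
dX_s=\tilde b(s,X_s,\pi(s,X_s))\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x\in\R^d.
\end{equation}
Given a temperature $\lambda>0$ and a running reward $r(y,t,x,a)$, put
\[
R(y,t,x,\rho):=\tilde r(y,t,x,\rho)+\lambda\mathcal H(\rho).
\]
The other data are a discount function $\delta:[0,T]\to(0,\infty)$ with $\delta(0)=1$, real functions $F(\tau,y,x)$ and $G(t,x,z)$, and a map $h:\R^d\to\R^m$. The value of $\pi$ is the pair $U^\pi=(V^{\pi,1},V^{\pi,2})$ given by
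\begin{align*}
V^{\pi,1}(\tau,t,y,x)&:=\E_{t,x}\Big[\int_t^T\delta(s-\tau)R\big(y,s,X_s,\pi(s,X_s)\big)\,ds+F(\tau,y,X_T)\Big],\\
V^{\pi,2}(t,x)&:=\E_{t,x}[h(X_T)],
\end{align*}
and the objective is $J^\pi(t,x):=V^{\pi,1}(t,t,x,x)+G(t,x,V^{\pi,2}(t,x))$.

\begin{definition}[Admissible Policy]\label{def:adm}
Write $\pi_s:=\pi(s,X_s)$. The set $\mathcal A$ consists of the policies with the following properties.
\begin{enumerate}
\item[(i)] $\pi(t,x)(a)$ is Borel in $(t,x,a)$, and $\pi(s,\xi)(a)\to\pi(t,x)(a)$ as $(s,\xi)\to(t,x)$ with $s\ge t$.
\item[(ii)] Equation \eqref{eq:sde} has a unique strong solution for each starting point $(t,x)$.
\item[(iii)] For each $(t,x)$, the variables $F(t,x,X_T)$, $h(X_T)$ and $\int_t^T\delta(s-t)\int_\A(|r(x,s,X_s,a)|+\lambda|\ln\pi_s|)\pi_s\,da\,ds$ are integrable.
\item[(iv)] For each $t<T$ there is $\tilde t\in(t,T]$ with $\E_{t,x}\int_\A\sup_{t\le s\le\tilde t}\pi_s(1+|\ln\pi_s|)\,da<\infty$ for all $x$.
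\end{enumerate}
\end{definition}

\begin{definition}[Equilibrium Policy]\label{def:eq}
For $\hat\pi,\pi_0\in\mathcal A$, let $\hat\pi_{t,\epsilon,\pi_0}$ follow $\pi_0$ before time $t+\epsilon$ and $\hat\pi$ from then on. The policy $\hat\pi$ is an equilibrium if
\[
\limsup_{\epsilon\downarrow0}\ \epsilon^{-1}\big(J^{\hat\pi_{t,\epsilon,\pi_0}}(t,x)-J^{\hat\pi}(t,x)\big)\le0
\]
whenever $t<T$, $x\in\R^d$, $\pi_0\in\mathcal A$, and $\hat\pi_{t,\epsilon,\pi_0}\in\mathcal A$ for all small $\epsilon$.
\end{definition}

\subsection{The Exploratory Equilibrium HJB (EEHJB) Equation}

For $z\in\R^d$, define the Hamiltonian $H$ and the Gibbs density $\Gamma$ by
\[
H(t,x,z):=\lambda\ln\int_\A e^{[b(t,x,a)\cdot z+r(x,t,x,a)]/\lambda}\,da,\qquad
\Gamma(t,x,z)(a):=e^{[b(t,x,a)\cdot z+r(x,t,x,a)-H(t,x,z)]/\lambda}.
\]
Every density $\rho$ satisfies the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
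\tilde b(t,x,\rho)\cdot z+R(x,t,x,\rho)=H(t,x,z)-\lambda\int_\A\rho\ln\frac{\rho}{\Gamma(t,x,z)}\,da\le H(t,x,z)
\end{equation}
by Jensen's inequality, with equality for $\rho=\Gamma(t,x,z)$. Set $\cL u:=u_t+\frac12\tr(\sigma\sigma^\top u_{xx})$ and
\[
B(t,x,z):=\tilde b(t,x,\Gamma(t,x,z)),\quad
f^\theta(t,x,z):=\big(\delta(t-\tau)R(y,t,x,\Gamma(t,x,z)),\,0\big),\quad
g^\theta:=\big(F(\tau,y,\cdot),h\big),
\]
where $f^\theta$ and $g^\theta$ take values in $\R\times\R^m$. A pair $U=(V^1,V^2)$, with $V^1:\mathcal D\to\R$ and $V^2:Q\to\R^m$, is regarded as one function on $\mathcal D$. We say that $U$ \emph{evaluates} a field $Z:Q\to\R^d$ if, for every $\theta$, we have $U^\theta\in C^2(Q_\tau)$ and, componentwise,
\begin{equation}\label{eq:lin}
\cL U^\theta+B(\cdot,Z)\cdot U^\theta_x+f^\theta(\cdot,Z)=0\quad\text{on }Q_\tau,\qquad U^\theta(T,\cdot)=g^\theta.
\end{equation}
In the other direction, a pair $U$ determines the field
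\[
\Phi U(t,x):=V^1_x(t,t,x,x)+G_z(t,x,V^2(t,x))\cdot V^2_x(t,x).
\]
The \emph{EEHJB equation} is \eqref{eq:lin} with $Z=\Phi U$. This is the system (12) of \cite{HYZ}, where the entropy is written as $\lambda\mathcal H(\Gamma)=H-B\cdot z-\tilde r(x,t,x,\Gamma)$ by the equality case of \eqref{eq:gibbs}.

\subsection{Policy Iteration Algorithm}

Starting from a pair $U^0=(V^{0,1},V^{0,2})$, the PIA computes, for $n\ge0$,
\begin{equation}\label{eq:pia}
Z^n:=\Phi U^n,\qquad \pi^{n+1}:=\Gamma(\cdot,Z^n),\qquad U^{n+1}=(V^{n+1,1},V^{n+1,2}):=U^{\pi^{n+1}}.
\end{equation}

\section{A Regularity and Stability Result}\label{sec:reg}

The following conditions are in force from now on.

\begin{assumption}\label{ass}
There are $C_0>0$ and $\alpha\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] $b$, $r$ and $\sigma$ are Borel, bounded by $C_0$, and Lipschitz in $(y,t,x)$ uniformly in $a$, and $\delta$ is Lipschitz;
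\item[(ii)] $\sigma\sigma^\top\ge C_0^{-1}I_d$;
\item[(iii)] $G_z$ exists and is bounded and Lipschitz on $Q\times O$ for every ball $O\subset\R^m$;
\item[(iv)] $h\in C^{2+\alpha}(\R^d)$, and $(\tau,y)\mapsto F(\tau,y,\cdot)$ is a bounded Lipschitz map from $Q$ to $C^{2+\alpha}(\R^d)$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:hyp}
Assumption 1 of \cite{HYZ} implies ours. It contains (ii) and the condition on $h$. It bounds $b,r,\sigma,\delta,G_z$ and their first derivatives, locally in $z$ in the case of $G_z$, which gives (i) and (iii). It also bounds $F,F_\tau,F_y$ in $C^{2+\alpha}(\R^d)$ uniformly in $\theta$. The mean value theorem in $\theta$, applied to difference quotients in $x$, then gives (iv).

Our only condition on the initial pair will be $\|\Phi U^0\|^{(1)}<\infty$. The pairs allowed in \cite{HYZ} have $[U^0]^{(2+\alpha)}<\infty$ and bounded $V^{0,1}_{x\tau}$, $V^{0,1}_{xy}$. They meet this condition by \eqref{eq:elem}, (iii), and the triangle inequality \eqref{eq:diag} below.
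\end{remark}

In this section, $C\ge1$ denotes constants that depend only on the data of the problem, and $C_M$ may also depend on a number $M$. Neither depends on $\kappa$, on $\theta$, or on the number $N$ used below.

\begin{lemma}\label{lem:gibbs}
We have $|B|\le C_0$ and $|f^\theta(t,x,z)|\le C(1+|z|)$. On $\{|z|\le M\}$, the functions $\ln\Gamma$, $\Gamma$, $B$ and $f^\theta$ are bounded by $C_M$ and $C_M$-Lipschitz in $(\theta,t,x,z)$, uniformly in $a$.
\end{lemma}

\begin{proof}
The exponent $e_0:=[b(t,x,a)\cdot z+r(x,t,x,a)]/\lambda$ is bounded by $C(1+|z|)$, and it is $C_M$-Lipschitz on $\{|z|\le M\}$. The functional $\phi\mapsto\ln\int_\A e^{\phi}da$ is $1$-Lipschitz for the supremum norm and equals $\ln|\A|$ at $\phi=0$. Hence $\ln\Gamma=e_0-\ln\int_\A\exp(e_0)\,da$ has the same two properties. The remaining claims follow because $\int_\A\Gamma\,da=1$ and $|\A|<\infty$.
\end{proof}

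The next lemma is a form of the classical gradient estimate. We prove it by Levi's device of freezing the coefficients.

\begin{lemma}\label{lem:grad}
There is $\kappa_0\ge1$, depending only on the data, with the following property. If a real function $u\in C^2(Q_\tau)$ satisfies $|\cL u|\le C_0|u_x|+\varphi$ for a bounded function $\varphi\ge0$, then
\[
\|u\|_\kappa+\|u_x\|_\kappa\le C\big(\|u(T,\cdot)\|^{(1)}+\kappa^{-1/2}\|\varphi\|_\kappa\big),\qquad\kappa\ge\kappa_0.
\]
\end{lemma}

\begin{proof}
Fix $(t,x)\in Q_\tau$ with $t<T$. Put $\Sigma:=\frac12\sigma\sigma^\top$ and $\Sigma_0:=\Sigma(t,x)$. Let $p_s$ be the Gaussian density of $\sigma(t,x)W_s$. By scaling, $\int|D^kp_s(\xi)|\,|\xi|^j\,d\xi\le Cs^{(j-k)/2}$ for $k\le2$ and $j\le1$. It\^o's formula gives
\[
u(t,\cdot)=p_{T-t}*u(T,\cdot)-\int_t^Tp_{s-t}*\big(u_t+\tr(\Sigma_0u_{xx})\big)(s,\cdot)\,ds.
\]
This may be differentiated once in space under the integral, since $(s-t)^{-1/2}$ is integrable. As $\Sigma$ is Lipschitz, for each $s$ we have almost everywhere
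\[
u_t+\tr(\Sigma_0u_{xx})=\cL u+(\dv\Sigma)\cdot u_x-\dv Y,\qquad Y:=(\Sigma-\Sigma_0)u_x.
\]
The first two terms on the right are bounded by $C|u_x|+\varphi$. In the third, move the divergence onto $p_{s-t}$ and evaluate the convolution at $x$. The extra derivative costs a factor $(s-t)^{-1/2}$, and the bound $|Y(s,\xi)|\le C(s-t+|\xi-x|)\,|u_x(s,\xi)|$ restores a factor $(s-t)^{1/2}$. Therefore
\[
|u(t,x)|+|u_x(t,x)|\le C\|u(T,\cdot)\|^{(1)}+C\big(\|u_x\|_\kappa+\|\varphi\|_\kappa\big)\int_t^T\frac{e^{\kappa(T-s)}}{\sqrt{s-t}}\,ds.
\]
The integral is at most $2\kappa^{-1/2}e^{\kappa(T-t)}$. Multiply by $e^{-\kappa(T-t)}$ and take suprema. For large $\kappa$, the term $C\kappa^{-1/2}\|u_x\|_\kappa$ is absorbed by the left side.
\end{proof}

We also use the linear \emph{Schauder theorem} \cite[Chapter IV, Theorem 5.1]{LSU}, which applies because $\sigma\sigma^\top$ is uniformly elliptic and $\|\sigma\sigma^\top\|^{(\alpha)}<\infty$. It states that if $\|\beta\|^{(\alpha)}$, $\|\varphi\|^{(\alpha)}$ and $\|g\|^{(2+\alpha)}$ are finite, then
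\[
\cL u+\beta\cdot u_x=\varphi\quad\text{on }Q_\tau,\qquad u(T,\cdot)=g
\]
has exactly one solution in $C^{2+\alpha}(Q_\tau)$, and that $\|u\|^{(2+\alpha)}\le C(\|g\|^{(2+\alpha)}+\|\varphi\|^{(\alpha)})$ when $\beta=0$. The constant for $\tau=0$ serves for every $\tau$, because $\varphi$ extends to $Q$ as $\varphi(t\vee\tau,x)$ with the same norm. Together with \eqref{eq:elem}, this gives
\begin{equation}\label{eq:sch}
\|u\|^{(2+\alpha)}\le C\|u(T,\cdot)\|^{(2+\alpha)}+C\big(\|\cL u\|^{(0)}\big)^{1-\alpha}\big(\|\cL u\|^{(1)}\big)^{\alpha},\qquad u\in C^{2+\alpha}(Q_\tau).
\end{equation}

The following proposition contains all the estimates needed for the PIA.

\begin{prop}\label{prop}
Let $Z,\bar Z:Q\to\R^d$ be bounded by $M$.
\begin{enumerate}
\item[(i)] If $U$ evaluates $Z$ and $\bar U$ evaluates $\bar Z$, then for all $\kappa\ge\kappa_0$,
\begin{align}
\|\Phi U\|_\kappa&\le C_1\big(1+\kappa^{-1/2}\|Z\|_\kappa\big),\label{eq:bound}\\
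\|\Phi U-\Phi\bar U\|_\kappa&\le C_M\,\kappa^{-1/2}\|Z-\bar Z\|_\kappa,\label{eq:contr}
\end{align}
where $C_1$ depends only on the data.
\item[(ii)] Suppose that $\|Z\|^{(1)},\|\bar Z\|^{(1)}\le N$, where $N\ge1$. Then $Z$ and $\bar Z$ are evaluated by unique pairs $U$ and $\bar U$. These belong to $\Theta^{(2)}\times C^2(Q)$ and satisfy
\begin{align}
[U]^{(2+\alpha)}+\|\Phi U\|^{(1)}&\le C_MN^\alpha,\label{eq:lip}\\
[U-\bar U]^{(2+\alpha)}&\le C_MN^\alpha\big(\|Z-\bar Z\|^{(0)}\big)^{1-\alpha}.\label{eq:hold}
\end{align}
\end{enumerate}
\end{prop}

\subsection{Proof of Proposition \ref{prop} (i)}

Apply Lemma~\ref{lem:grad} to the components of $V^2$ with $\varphi=0$ and $\kappa=\kappa_0$, and to those of $U^\theta$ with $\varphi=C(1+|Z|)$. This gives
\begin{equation}\label{eq:apriori}
|V^2|+|V^2_x|\le C,\qquad\|U^\theta_x\|_\kappa\le C\big(1+\kappa^{-1/2}\|Z\|_\kappa\big).
\end{equation}
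The first bound controls the term of $\Phi U(t,x)$ that contains $G_z$. The second, with $\theta=(t,x)$, controls $V^1_x(t,t,x,x)$. This proves \eqref{eq:bound}. Taking $\kappa=\kappa_0$, we also get $|U_x|,|\bar U_x|\le C_M$.

Now let $\theta=(\tau,y)$ and $\bar\theta=(\bar\tau,\bar y)$, and put $w:=U^\theta-\bar U^{\bar\theta}$ on $Q_{\tau\vee\bar\tau}$. Subtracting the two equations,
\[
-\cL w=B(\cdot,Z)\cdot w_x+\big(B(\cdot,Z)-B(\cdot,\bar Z)\big)\cdot\bar U^{\bar\theta}_x+f^\theta(\cdot,Z)-f^{\bar\theta}(\cdot,\bar Z).
\]
By Lemma~\ref{lem:gibbs} and Assumption~\ref{ass} (iv), each component of $w$ satisfies
\begin{equation}\label{eq:Lw}
|\cL w|\le C_0|w_x|+C_M\big(|\theta-\bar\theta|+|Z-\bar Z|\big),\qquad\|w(T,\cdot)\|^{(2+\alpha)}\le C|\theta-\bar\theta|.
\end{equation}
Lemma~\ref{lem:grad} then yields
\begin{equation}\label{eq:w}
\|w\|_\kappa+\|w_x\|_\kappa\le C_M\big(|\theta-\bar\theta|+\kappa^{-1/2}\|Z-\bar Z\|_\kappa\big).
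\end{equation}
For $\theta=\bar\theta=(t,x)$, the first bound in \eqref{eq:apriori} and Assumption~\ref{ass} (iii) give $|\Phi U-\Phi\bar U|(t,x)\le C(|w|+|w_x|)(t,x)$. So \eqref{eq:contr} follows from \eqref{eq:w}.\qed

\subsection{Proof of Proposition \ref{prop} (ii)}

By Lemma~\ref{lem:gibbs}, $\|B(\cdot,Z)\|^{(1)}+\|f^\theta(\cdot,Z)\|^{(1)}\le C_MN$. The Schauder theorem therefore provides a solution $U$ of \eqref{eq:lin} with slices in $C^{2+\alpha}$. By \eqref{eq:w} with $\bar Z=Z$ and $\bar\theta=\theta$, no other pair evaluates $Z$.

Fix $\theta$ and let $S:=\|U^\theta\|^{(2+\alpha)}<\infty$. We know that $|U^\theta_x|\le C_M$, and $\|U^\theta_x\|^{(1)}\le CS$ by \eqref{eq:elem}. Equation \eqref{eq:lin} and the product rule for Lipschitz norms give
\[
\|\cL U^\theta\|^{(0)}\le C_M,\qquad\|\cL U^\theta\|^{(1)}\le C_M(N+S).
\]
By \eqref{eq:sch} and Young's inequality, $S\le C_M(N+S)^\alpha\le C_MN^\alpha+S/2$. Hence
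\begin{equation}\label{eq:S}
[U]^{(2+\alpha)}\le C_MN^\alpha,\qquad[\cL U]^{(1)}\le C_MN.
\end{equation}
In view of \eqref{eq:elem} and \eqref{eq:apriori}, this implies $\|G_z(\cdot,V^2)\cdot V^2_x\|^{(1)}\le C_MN^\alpha$. For the diagonal term of $\Phi U$, note that any function $\psi$ on $\mathcal D$ satisfies, for two points of $\mathcal D$ with $t\le\bar t$,
\begin{equation}\label{eq:diag}
|\psi^\theta(t,x)-\psi^{\bar\theta}(\bar t,\bar x)|\le|\psi^\theta(t,x)-\psi^\theta(\bar t,\bar x)|+|(\psi^\theta-\psi^{\bar\theta})(\bar t,\bar x)|.
\end{equation}
Take $\psi=V^1_x$, $\theta=(t,x)$ and $\bar\theta=(\bar t,\bar x)$. The first term on the right is at most $C_MN^\alpha(|t-\bar t|^{1/2}+|x-\bar x|)$, by \eqref{eq:elem} and \eqref{eq:S}. The second is at most $C_M|\theta-\bar\theta|$, by \eqref{eq:w} with $\bar Z=Z$ and $\kappa=\kappa_0$. This proves \eqref{eq:lip}.

Finally, return to $w=U^\theta-\bar U^{\bar\theta}$ for arbitrary $\theta,\bar\theta$, and put $\eta:=|\theta-\bar\theta|+\|Z-\bar Z\|^{(0)}$. From \eqref{eq:Lw} and \eqref{eq:w} we get $\|\cL w\|^{(0)}\le C_M\eta$, and from \eqref{eq:S} we get $\|\cL w\|^{(1)}\le C_MN$. So \eqref{eq:sch} gives
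\[
\|w\|^{(2+\alpha)}\le C|\theta-\bar\theta|+C_MN^\alpha\eta^{1-\alpha}.
\]
For $\bar\theta=\theta$ this is \eqref{eq:hold}. For $\bar Z=Z$ it shows, together with \eqref{eq:S} and \eqref{eq:diag}, that $U,U_t,U_x,U_{xx}$ are uniformly continuous on $\mathcal D$. Thus $U\in\Theta^{(2)}\times C^2(Q)$.\qed

\section{The Convergence of the PIA}\label{sec:conv}

By Remark~\ref{rem:hyp}, the following result contains \cite[Theorem 4.1]{HYZ}, whose rate is the case $q=3/4$ of \eqref{eq:exp}.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and start the PIA from any $U^0$ with $\|\Phi U^0\|^{(1)}<\infty$.
\begin{enumerate}
\item[(i)] The EEHJB equation has exactly one solution $U^*=(V^{*,1},V^{*,2})$ in $\Theta^{(2)}\times C^2(Q)$.
\item[(ii)] The policy $\pi^*:=\Gamma(\cdot,\Phi U^*)$ belongs to $\mathcal A$ and is an equilibrium.
\item[(iii)] For all $n\ge1$, we have $\pi^n\in\mathcal A$, $U^n\in\Theta^{(2)}\times C^2(Q)$, and
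\begin{equation}\label{eq:rate}
\sup_{Q\times\A}|\pi^n-\pi^*|\le C^nn^{-n/2},\qquad[U^n-U^*]^{(2+\alpha)}\le C^nn^{-(1-\alpha)n/2},
\end{equation}
where $C$ depends only on the data and on $\|\Phi U^0\|^{(1)}$. In particular, for each $q\in(0,1)$ there is a constant $C(q)$ such that
\begin{equation}\label{eq:exp}
[V^{n,1}-V^{*,1}]^{(2)}+\|V^{n,2}-V^{*,2}\|^{(2)}+\sup_{Q\times\A}|\pi^n-\pi^*|\le C(q)\,q^n,\qquad n\ge1.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm}}

For a field with $\|Z\|^{(1)}<\infty$, set $\Psi Z:=\Phi U$, where $U$ is the pair that evaluates $Z$.

\medskip
\noindent\textbf{Step 1: Solve the EEHJB equation.}
Put
\[
\kappa_1:=\max\{\kappa_0,4C_1^2\},\qquad K:=\max\{2C_1,\|Z^0\|^{(1)}\},\qquad M:=e^{\kappa_1T}K.
\]
Since $\alpha<1$, we can fix $N\ge\max\{1,\|Z^0\|^{(1)}\}$ so large that the right side of \eqref{eq:lip} is at most $N$. The set
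\[
\cK:=\big\{Z:Q\to\R^d\ :\ \|Z\|_{\kappa_1}\le K,\ \|Z\|^{(1)}\le N\big\}
\]
contains $Z^0$, and its elements are bounded by $M$. It is closed under uniform convergence, hence complete for every $\|\cdot\|_\kappa$. If $Z\in\cK$, then $\|\Psi Z\|_{\kappa_1}\le C_1+K/2\le K$ by \eqref{eq:bound}, and $\|\Psi Z\|^{(1)}\le N$ by \eqref{eq:lip}. So $\Psi$ maps $\cK$ into itself. By \eqref{eq:contr} it is a contraction for $\|\cdot\|_\kappa$ when $\kappa$ is large, and thus has a fixed point $Z^*\in\cK$. The pair $U^*\in\Theta^{(2)}\times C^2(Q)$ that evaluates $Z^*$ satisfies $\Phi U^*=Z^*$, so it solves the EEHJB equation.

Any other solution $\bar U\in\Theta^{(2)}\times C^2(Q)$ evaluates the bounded field $\bar Z:=\Phi\bar U$. Apply \eqref{eq:contr} with a common bound for $Z^*$ and $\bar Z$ and with $\kappa$ large. This gives $\|Z^*-\bar Z\|_\kappa\le\frac12\|Z^*-\bar Z\|_\kappa$. Hence $\bar Z=Z^*$ and $\bar U=U^*$, which proves (i).

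From here on, $C$ may also depend on $M$ and $N$.

\medskip
\noindent\textbf{Step 2: Identify the PIA with the iteration of $\Psi$.}
Let $U$ evaluate $Z\in\cK$, and put $\pi^Z:=\Gamma(\cdot,Z)$. By Lemma~\ref{lem:gibbs}, the Borel function $\pi^Z$ is continuous in $(t,x)$, its logarithm is bounded, and its drift $B(\cdot,Z)$ is bounded and Lipschitz in $x$. As $r,F,h$ are bounded and $|\A|<\infty$, it follows that $\pi^Z\in\mathcal A$.

Let $\pi\in\mathcal A$ have state process $X$. Denote by $\Delta b_s$ and $\Delta R_s(y)$ the values of $\tilde b(s,X_s,\cdot)$ and $R(y,s,X_s,\cdot)$ at $\pi(s,X_s)$ minus their values at $\pi^Z(s,X_s)$. Apply It\^o's formula to $U^\theta(s,X_s)$ and use \eqref{eq:lin}. The stochastic integral has a bounded integrand, so
\begin{equation}\label{eq:ito}
(U^\pi-U)(\tau,t,y,x)=\E_{t,x}\int_t^T\Big[\Delta b_s\cdot U^\theta_x(s,X_s)+\big(\delta(s-\tau)\Delta R_s(y),\,0\big)\Big]ds.
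\end{equation}
For $\pi=\pi^Z$ the right side vanishes, so $U$ is the value of $\pi^Z$. In particular, $\pi^*\in\mathcal A$ and $U^*=U^{\pi^*}$. By induction, \eqref{eq:pia} is well defined, $Z^n=\Psi^nZ^0\in\cK$, $\pi^{n+1}\in\mathcal A$, and $U^{n+1}\in\Theta^{(2)}\times C^2(Q)$ evaluates $Z^n$.

\medskip
\noindent\textbf{Step 3: Derive the rate.}
Iterating \eqref{eq:contr}, we get for all $n\ge1$ and $\kappa\ge\kappa_0$
\[
\|Z^{n-1}-Z^*\|^{(0)}\le e^{\kappa T}\|Z^{n-1}-Z^*\|_\kappa\le2Me^{\kappa T}\big(C\kappa^{-1/2}\big)^{n-1}.
\]
The choice $\kappa=n\kappa_0$ gives $\|Z^{n-1}-Z^*\|^{(0)}\le C^nn^{-n/2}$. The first bound in \eqref{eq:rate} now follows from Lemma~\ref{lem:gibbs}, and the second from \eqref{eq:hold}. Both right sides are $o(q^n)$ for every $q>0$, which gives \eqref{eq:exp} and proves (iii).

\medskip
\noindent\textbf{Step 4: Verify the equilibrium property.}
Fix $(t,x)\in Q$ and $0<\epsilon<T-t$. We show that every $\pi\in\mathcal A$ that equals $\pi^*$ on $Q_{t+\epsilon}$ satisfies
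\begin{equation}\label{eq:gain}
J^\pi(t,x)-J^{\pi^*}(t,x)\le C\epsilon^{3/2}.
\end{equation}
Use \eqref{eq:ito} with $Z=Z^*$ and $\theta=(t,x)$. The integrand vanishes for $s\ge t+\epsilon$, so $|V^{\pi,2}-V^{*,2}|(t,x)\le C\epsilon$. Expanding $G(t,x,\cdot)$ to first order, we obtain
\[
J^\pi(t,x)-J^{\pi^*}(t,x)\le\E_{t,x}\int_t^{t+\epsilon}\big[\Delta b_s\cdot\zeta(s,X_s)+\delta(s-t)\Delta R_s(x)\big]ds+C\epsilon^2,
\]
where $\zeta(s,\xi):=V^{*,1}_x(t,s,x,\xi)+G_z(t,x,V^{*,2}(t,x))\cdot V^{*,2}_x(s,\xi)$.

The functions $\zeta(s,\xi)$ and $\delta(s-t)Z^*(s,\xi)$ agree at $(t,x)$, and their norms $\|\cdot\|^{(1)}$ on $Q_t$ are at most $C$. Also $|\Delta b_s|\le2C_0$, and $|\Delta R_s(x)-\Delta R_s(X_s)|\le C|X_s-x|$ because the entropy terms cancel. The integrand is therefore at most
\[
\delta(s-t)\big[\Delta b_s\cdot Z^*(s,X_s)+\Delta R_s(X_s)\big]+C\big((s-t)^{1/2}+|X_s-x|\big).
\]
The square bracket is non-positive by \eqref{eq:gibbs}, applied at $(s,X_s)$ with $z=Z^*(s,X_s)$. Since $b$ and $\sigma$ are bounded, $\E_{t,x}|X_s-x|\le C(s-t)^{1/2}$. This proves \eqref{eq:gain}. Taking $\pi=\pi^*_{t,\epsilon,\pi_0}$ and letting $\epsilon\downarrow0$ gives (ii).\qed

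\subsection{Discussions}

We first record which parts of the original argument have become unnecessary.

\begin{remark}[Comparison with \cite{HYZ}]
In \cite{HYZ} the Hessians are shown to be Cauchy by differentiating the source term of \eqref{eq:lin}. This brings in $Z^n_x$, hence the mixed derivative $V^{n,1}_{xy}$, and the increments of both. Here $Z^n$ is never differentiated. By \eqref{eq:sch} it is enough that the difference of two source terms be \emph{small} in the supremum norm and \emph{bounded} in the Lipschitz norm. The single estimate \eqref{eq:w} gives the contraction, the uniqueness, and the regularity in $(\tau,y)$. The weight $e^{-\kappa(T-t)}$ takes the place of the backward inductions.
\end{remark}

Next, the admissibility proviso in Definition~\ref{def:eq} excludes no deviation from $\pi^*$. This was noted in \cite{HYZ} and is not needed for Theorem~\ref{thm}.

\begin{remark}
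We have $\pi^*_{t,\epsilon,\pi_0}\in\mathcal A$ for every $\pi_0\in\mathcal A$ and $0<\epsilon<T-t$. Definition~\ref{def:adm} (i) is inherited from $\pi_0$ and $\pi^*$. By Veretennikov's theorem \cite{Ver}, an SDE with bounded Borel drift and bounded, Lipschitz, uniformly non-degenerate diffusion has a unique strong solution on any time interval. This gives (ii), and shows that a state process started before $t+\epsilon$ agrees with that of $\pi_0$ until $t+\epsilon$. Conditions (iii) and (iv) then follow from those for $\pi_0$ and the boundedness of $\ln\pi^*$.
\end{remark}

Finally, we note the limits of the result.

\begin{remark}
Theorem~\ref{thm} concerns a finite horizon, a fixed temperature and an uncontrolled diffusion, and its constants depend on $T$ and $\lambda$. We do not treat the separate infinite-horizon result of \cite{HYZ}. Nor do we claim that \eqref{eq:rate} is sharp: for time-consistent problems, \cite{MWZ} obtains a doubly exponential rate for the policies.
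\end{remark}

\end{document}
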